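# Optimal Rates for Feasible Distributed Resource Allocation When Only Noisy Gradients Are Exchanged

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study resource allocation with smooth, strongly convex costs on a known connected undirected network. The agents share a random seed, and each receives only noisy copies of its neighbors' gradients at their current allocations. Let $\varepsilon(k)$ decrease to zero. If $\sum_k k^{-3/2}/\varepsilon(k)$ converges, we give an algorithm whose error is $O(\varepsilon(k))$ almost surely and whose iterates are all exactly feasible with any prescribed probability $1-\delta<1$. If the series diverges and the link noise is Gaussian, no algorithm attains this rate on all instances, even if its constraint violations need only be square summable. When both the link and the computation noise are Gaussian, we also show that for small $\varepsilon$ and $\delta$ the optimal time to reach accuracy $\varepsilon$ feasibly is of order $(\sum_i d_i^{-1/2})^2/(\delta\varepsilon)^2$, where the $d_i$ are the degrees. The constants are uniform over bounded-degree, complete and unit-disk graphs.

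**Keywords:** resource allocation, sensor networks, anytime feasibility, stochastic approximation, lower bounds.

## 1. INTRODUCTION

An algorithm that divides a fixed resource among networked agents is called feasible if every iterate uses exactly the available amount. Its output can then be implemented whenever it is interrupted. Xiao and Boyd (2006) obtain feasibility with very little communication: each agent shows its neighbors the gradient of its cost at its current allocation.

Cheng and Langbort (2011) studied this exchange under noise. Their algorithm tolerates computation noise. Under communication noise, however, the total allocation drifts, and both feasibility and optimality of the limit are lost. They left the convergence rate and the choice of step size open. The underlying question is whether any rule that uses these signals can be both feasible and convergent, and if so how fast it can converge.

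We answer this for smooth, strongly convex costs on a known undirected network with a shared random seed. A rate $\varepsilon(k)\downarrow0$ is attainable if

$$\sum_{k\ge1}\frac{1}{k^{3/2}\,\varepsilon(k)}<\infty. \tag{1}$$

Our algorithm needs only independent zero-mean noise of bounded variance. It converges almost surely at this rate, and with probability at least $1-\delta$ it never violates the constraint. Under Gaussian link noise, (1) is also necessary, even for algorithms whose violations are merely square summable. Thus $(\log k)^{1+a}/\sqrt k$ is attainable for every $a>0$, while $(\log k)/\sqrt k$ is not. When both noises are Gaussian, we also find the optimal dependence on small $\delta$ and on the network. The constants involve a clique-overlap number that is bounded for the usual sensor network models.

The obstruction is that independent decisions can have a fixed sum only if each is nearly deterministic. A feasible algorithm must therefore follow a path that does not depend on any agent's private noise, and instances with different paths must be statistically separated. The series (1) adds up the widths of the separating regions.

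Section 2 collects three tools, and Section 3 presents the algorithm. Section 4 shows that no step size can achieve these rates, and then proves the convergence theorem and the two converses. Section 5 gives examples and open questions, and Section 6 concludes.

### 1.1 Problem Formulation

The network is a connected undirected graph on $n\ge2$ agents. Agent $i$ has neighbors $N_i$ and degree $d_i$. We measure allocations from a feasible starting point, so that $x(0)=0$ and the problem is

$$\min_x\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad \mathbf 1'x=0 .$$

At time $k$, agent $i$ observes

$$r_i(k)=f_i'(x_i(k))+v_i(k),\qquad y_{li}(k)=r_l(k)+v_{li}(k),\quad l\in N_i. \tag{2}$$

An *algorithm* is any family of Borel rules giving $x_i(k+1)$ as a function of a shared random seed and of agent $i$'s observations up to time $k$. The rules may use unlimited memory. They may depend on the graph and on the constants below, but not on the $f_i$. No signals other than (2) are exchanged.

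**Assumption 1.** The computation noises $v_i(k)$, the communication noises $v_{li}(k)$ and the seed are mutually independent. The noises have mean zero and variances at most $\sigma_m^2$ and $\sigma_c^2$, respectively.

We call either noise *Gaussian* if it is normal with exactly the stated variance, and that variance is positive.

**Assumption 2.** Each $f_i$ is twice continuously differentiable, with $0<\mu\le f_i''\le L$ and $|f_i'(0)|\le\mu$.

Any known bound on the initial gradients reduces to the last condition by a change of units. The optimum $x^*$ is unique, and $f_i'(x_i^*)=\lambda^*$ for all $i$. Our lower bounds use only the instances

$$f_i(x_i)=\tfrac\mu2(x_i-\theta_i)^2,\qquad \theta\in[-1,1]^n,\qquad x_i^*=\theta_i-\tfrac1n\mathbf 1'\theta. \tag{3}$$

Fix a partition of the agents into cliques $Q_1,\dots,Q_m$, with singletons allowed. Let $A$ be such that each clique is joined by edges to at most $A-1$ others. Put

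$$\Phi=\sum_{i=1}^n d_i^{-1/2}.$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\mu,L,\sigma_m,\sigma_c$ and $A$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$.

### 1.2 Previous Work

Feasible gradient exchange goes back to Ho et al. (1980) and Xiao and Boyd (2006). Recent feasible methods recover from isolated constraint violations (Wu et al., 2025) or use one-bit messages (Doostmohammadian and Pequito, 2026). Yi et al. (2018) obtain almost sure convergence to the optimum under both noises. They exchange multipliers and auxiliary variables, and they meet the constraint only in the limit. None of these works combines exact feasibility with exact convergence under persistent additive link noise. Our algorithm does so using only the signals (2).

We borrow three ideas. Communicating through control actions is classical in decentralized control (Witsenhausen, 1968; Grover and Sahai, 2010). Rounding noisy estimates with shared randomness so that they agree, at a sample cost of order $1/(\delta\varepsilon)^2$, is the basis of replicable learning (Impagliazzo et al., 2022). The high-dimensional rounding that we use is due to Kindler et al. (2008).

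The closest precedent for our lower bounds is Hopkins et al. (2024), who relate replicable mean estimation to the surface area of tilings. There, replicability is a requirement placed on an estimator. Here we derive it from a single scalar constraint on a closed-loop system. We then account for all scales at once, for the network, and for approximate feasibility.

## 2. PRELIMINARIES

The first lemma relates $\Phi$ to the two quantities that appear in the proofs:

$$\Gamma=\sum_{a=1}^m\sqrt{|Q_a|},\qquad \|u\|_G^2=\max_i\Big(d_iu_i^2+\sum_{l\in N_i}u_l^2\Big).$$

**Lemma 3.** We have $\max(m,\sqrt n)\le\Gamma\le4A^{3/2}\Phi$. The vector $w$ with $w_i=d_i^{-1/2}$ satisfies $\|w\|_G^2\le1+A$.

*Proof.* The first inequality is immediate. Call a clique light if an adjacent clique is more than $4A^2$ times as large. Charging each light clique to such a neighbor shows that light cliques contribute at most $\Gamma/2$ to $\Gamma$. In any other clique $Q_a$, all degrees are at most $4A^3|Q_a|$, so its members contribute at least $\sqrt{|Q_a|}/(2A^{3/2})$ to $\Phi$. This proves the second inequality.

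Finally, $N_i$ meets at most $A$ cliques. If it has $p$ members in one of them, each of these has degree at least $p$. Hence $\sum_{l\in N_i}1/d_l\le A$. □

The next lemma is a version of the rounding theorem of Kindler et al. (2008).

**Lemma 4.** For every $d$ there is a random map $R:\mathbb R^d\to\mathbb Z^d$ such that, for all $y$ and $u$, we have $|R(y)-y|_\infty\le2$ and $P(R(y)\ne R(y+u))\le\pi|u|$.

*Proof.* Consider the probability density $g(z)=\prod_l\cos^2(\pi z_l/2)$ on $[-1,1]^d$. Draw a unit Poisson process of points $(z,s,t)$ in $\mathbb R^d\times[0,1]\times[0,\infty)$. Among the points with $s<g(z-y)$, select the one with least $t$, and let $R(y)$ be an integer point nearest to its $z$.

Each selection region has measure one in $(z,s)$. The selections for $y$ and $y+u$ agree unless the earliest point of the union of their regions lies in the symmetric difference. This has probability at most

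$$\int|g(z)-g(z-u)|\,dz\le\int|u'\nabla g|\le2\Big(\int|u'\nabla\sqrt g|^2\Big)^{1/2}=\pi|u|.\qquad\square$$

For feasible $z$, define $\Delta(z)=\max_i(z_i-x_i^*)-\min_i(z_i-x_i^*)$. The maximum is nonnegative and the minimum is nonpositive, so $|z-x^*|_\infty\le\Delta(z)$.

**Lemma 5.** We have $|\lambda^*|\le\mu$ and $\Delta(0)\le2$. Let $z$ be feasible, let $|g_i-f_i'(z_i)|\le\zeta$ for all $i$, and let $\bar g$ be the mean of the $g_i$. Then $z^+=z-(g-\bar g\mathbf 1)/L$ is feasible, and

$$\Delta(z^+)\le(1-\mu/L)\Delta(z)+2\zeta/L,\qquad|\bar g-\lambda^*|\le L\Delta(z)+\zeta .$$

*Proof.* Strong convexity gives $0\le\mu\max_ix_i^*\le\lambda^*+\mu$ and $0\le-\mu\min_ix_i^*\le\mu-\lambda^*$. These imply the first two claims.

Next, $f_i'(z_i)-\lambda^*=a_i(z_i-x_i^*)$ for some $a_i\in[\mu,L]$. This gives the bound on $\bar g$. It also shows that the update multiplies each $z_i-x_i^*$ by a number in $[0,1-\mu/L]$, perturbs it by at most $\zeta/L$, and adds a constant common to all agents. □

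## 3. ALGORITHM

The algorithm runs in epochs $j=-1,0,1,\dots$, each consisting of $\lceil3L/\mu\rceil$ rounds. Epoch $j$ has scale $\rho=2^{-j}$, resolution $h=\mu\rho/48$, and a parameter $\eta=\eta_j\in(0,1]$ chosen in Section 4.2. The whole timetable is deterministic.

Each agent stores a base allocation $z_i$ and a copy of a price $p$, both initially zero. It holds $x_i=z_i$ except during the announcements described next.

Each clique has a *leader* and a *deputy*. They are two of its members, or its only member and one neighbor of that member. Both therefore observe every member of the clique. Both keep copies of the members' base allocations.

### 3.1 Announcements

Two agents who know the same message can publish it without changing the total allocation. One is the sender and the other is its partner.

A message of $b$ bits is encoded as a word of

$$\ell=\max\{6b,\lceil128\log(n^2/\eta)\rceil\}$$

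signs, using a code of minimum distance at least $\ell/4$. Such a code exists by the Gilbert–Varshamov bound (Gilbert, 1952). Let $S=\lceil8(\sigma_m^2+\sigma_c^2)/(\mu\rho)^2\rceil$. For each sign $\chi$, the sender offsets its allocation by $\chi\rho$ for $S$ steps, and then by $-\chi\rho$ for $S$ steps. The partner applies the opposite offsets, computed from its own copy of the message.

Each neighbor of the sender subtracts its two sample means. Without noise, the difference has sign $\chi$ and magnitude at least $2\mu\rho$. Call a sign *corrupted* if the noise in this difference has magnitude at least $2\mu\rho$. By Chebyshev's inequality this has probability at most $1/16$, independently across signs. Nearest-codeword decoding succeeds if fewer than $\ell/8$ signs are corrupted. By Hoeffding's inequality, this condition fails with probability at most

$$e^{-\ell/128}\le\eta/n^2. \tag{4}$$

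Decoding does not depend on what the partner does.

Announcements also compute sums. Suppose that the leader and deputy of each clique know a common integer. A spanning tree of the cliques gives a closed walk through all leaders with at most $6(m-1)$ edges. A running total, initially zero, is announced along this walk, with the previous holder as partner.

On the first visit to a leader, the leader announces the incoming total so that its deputy hears it. Both add their integer, and the deputy becomes the partner. The first leader and its deputy simply start with their own integer. On a second lap, every holder announces the final total, which then reaches every agent. This *summation* uses at most $13m$ announcements. Messages have fixed lengths, and any value outside its allotted range is clipped.

### 3.2 Rounds

Let $B=\lceil240L/\mu\rceil+3$. A round has four steps.

1. All agents hold $z_i$ for $S'=\lceil\Gamma^2/(\eta\rho)^2\rceil$ steps. In each clique, the leader and deputy form vectors $\hat g$ and $\tilde g$ of sample means of the members' gradients. The leader computes $R((\hat g-p\mathbf 1)/h)$ and clips its entries to $[-B,B]$, obtaining $(q_i)_{i\in Q_a}$. The deputy does the same with $\tilde g$. They use the same fresh copy of the map $R$ of Lemma 4, drawn from the seed.
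2. Each leader in turn announces $(q_i)_{i\in Q_a}$, with its deputy as partner.
3. A summation gives every agent $\bar q=\frac1n\sum_iq_i$.
4. All stored values and copies are updated by
$$z_i\leftarrow z_i-\frac hL(q_i-\bar q),\qquad p\leftarrow p+h\bar q. \tag{5}$$

### 3.3 Audits

To recover from rare errors, we modify the epochs that have time to spare. Call epoch $j$ *long* if $j\ge j_0$ and $\eta_j\le j^{-3/4}$, where $j_0\ge1$ is fixed below. Call it *short* otherwise.

Each round of a long epoch starts with an audit. Every agent in turn announces $z_i$ if $|z_i|\le5$, and an overflow symbol otherwise. Its partner is its leader, or the deputy if the agent is itself the leader. Two summations give everyone the number of overflows and the sum of the announced values.

If either result is nonzero, all base allocations and copies are reset to zero. Otherwise, leaders and deputies replace their copies by the announced values. In both cases everyone sets $p=0$, and the round proceeds with $\lceil6L/h\rceil+3$ in place of $B$.

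It remains to bound the duration of an epoch. A short round sends at most $C(n+m\log(n/\eta))\le C\Gamma^2/\eta$ signs, by Lemma 3. By (5), each $z_i$ is always an integer multiple of $h/(nL)$. A long round therefore sends at most $C_n(j+\log(1/\eta))$ signs, where $C_n$ also depends on $n$. Since $j\le\eta^{-4/3}$ in a long epoch, we can fix $j_0$ so that this is at most $\eta^{-2}$. Each sign takes $2S\le C/\rho^2$ steps. Hence, for a constant $C_1$,

$$\text{epoch } j\text{ lasts at most }C_1\Phi^24^j/\eta_j^2\text{ steps.} \tag{6}$$

## 4. PROPERTIES

### 4.1 Noise Effects

We first show that tuning the step size cannot give the rates we seek. Consider any linear rule

$$x_i(k)=\sum_{t<k}\Big(H_{ii}(k,t)r_i(t)+\sum_{l\in N_i}H_{il}(k,t)y_{li}(t)\Big),\qquad\mathbf 1'H(k,t)=0, \tag{7}$$

with deterministic matrices $H(k,t)$ whose other entries vanish. The condition on $H$ gives feasibility over noiseless links. The algorithm of Cheng and Langbort, with step sizes $\gamma(t)$ and weight matrix $W$, is the case $H(k,t)=-\gamma(t)W$.

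**Proposition 6.** Let both noises be Gaussian. Take an instance (3) with $\mathbf 1'\theta=0$ and $\theta\ne0$. For no rule (7) is $|x(k)-x^*|=o(k^{-1/4})$, either in mean square or in probability.

*Proof.* Here $x^*=\theta$. Let $e(k)=\mathbb E|x(k)-\theta|^2$ and $M(k)=\sum_{t<k}e(t)$. Let $O(k)$ be the sum of the squared off-diagonal entries of the matrices $H(k,t)$, $t<k$. Then

$$\sigma_c^2O(k)=\mathbb E(\mathbf 1'x(k))^2\le ne(k).$$

Since columns sum to zero, the sum of all squared entries is at most $nO(k)$. Taking expectations in (7) and applying the Cauchy–Schwarz inequality gives

$$|\mathbb Ex(k)|^2\le nO(k)\mu^2M(k)\le(n\mu/\sigma_c)^2e(k)M(k).$$

Either $|\mathbb Ex(k)|\ge|\theta|/2$ or $e(k)\ge|\theta|^2/4$. Also $M(k)\ge|\theta|^2$ for $k\ge1$. So $e(k)M(k)$ is bounded away from zero, and $M(k)^2$ grows at least linearly. This excludes $e(k)=o(k^{-1/2})$. The iterates are Gaussian, so the two modes of convergence coincide. □

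### 4.2 Convergence Analysis

We describe a rate by integer deadlines $1\le T_4\le T_5\le\cdots$, where the error should be at most $2^{-j}$ from time $T_j$ on.

**Theorem 7.** Let Assumptions 1 and 2 hold. There is a constant $c>0$ with the following property. If $\delta\in(0,1)$ and

$$\Phi\sum_{j\ge4}\frac{2^j}{\sqrt{T_j}}\le c\,\delta, \tag{8}$$

then the $\eta_j$ can be chosen, independently of the instance, so that:

(a) With probability at least $1-\delta$, we have $\mathbf 1'x(k)=0$ for all $k$, and $|x(k)-x^*|_\infty\le2^{-j}$ for all $j\ge4$ and $k\ge T_j$.

(b) Almost surely, these conclusions hold for all sufficiently large $k$ and $j$. In particular, $x(k)\to x^*$ almost surely.

*Proof.* Put

$$a_l=\frac{\Phi2^l}{\sqrt{T_l}},\qquad\eta_j=\sqrt{2C_1}\sum_{l\ge\max(j,4)}2^{-(l-j)/2}a_l .$$

Then $\sum_j\eta_j\le4\sqrt{2C_1}\,c\delta$, so each $\eta_j\le1$ if $c$ is small. For $l\ge\max(j,4)$, the bound (6) shows that epoch $j$ lasts at most $2^{j-l-1}T_l$ steps. Hence epoch $l$ is over by time $T_l$.

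Say that a round has a *mishap* if any of the following occurs:

(i) some listener has at least $\ell/8$ corrupted signs in some announcement;

(ii) the noise in some entry of some $\hat g$ exceeds $h$ in magnitude;

(iii) in some clique, $R((\hat g-p\mathbf 1)/h)\ne R((\tilde g-p\mathbf 1)/h)$, where $p$ is the leader's copy.

A round has at most $Cn$ announcements, so (i) has probability at most $C\eta$ by (4). By Chebyshev's inequality and $n\le\Gamma^2$, (ii) has probability at most $n(\sigma_m^2+\sigma_c^2)/(S'h^2)\le C\eta^2$. The vector $\hat g-\tilde g$ consists of averaged communication noise, so Lemma 4 bounds the probability of (iii) by

$$\frac\pi h\sum_a\sigma_c\sqrt{2|Q_a|/S'}\le C\eta .$$

These bounds hold whatever happened in earlier rounds. For small $c$, there is therefore no mishap at all with probability at least $1-\delta$. By the Borel–Cantelli lemma, there are almost surely only finitely many mishaps.

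To prove (a), suppose that there is no mishap. We claim that, at the start of each round, all copies agree and

$$\mathbf 1'z=0,\qquad\Delta(z)\le\rho,\qquad|p-\lambda^*|\le4L\rho. \tag{9}$$

This holds initially by Lemma 5. Suppose that it holds at the start of a round. In a short round, $|f_i'(z_i)-p|\le5L\rho$, so nothing is clipped. In a long round, $|z_i|\le4$, so the audit causes no reset. Moreover $|f_i'(z_i)|\le6L$ whenever $|z_i|\le5$, so again nothing is clipped.

In both cases every partner has the sender's message, so all iterates of the round are feasible. The update (5) is that of Lemma 5, with $g_i=p+hq_i$ and $\zeta=3h$. Thus

$$\Delta(z^+)\le\Big(1-\frac\mu L\Big)\Delta(z)+\frac\mu L\cdot\frac\rho8, \tag{10}$$

and the new price is within $L\rho+3h\le2L\rho$ of $\lambda^*$. Over a whole epoch, (10) takes $\Delta$ to at most $(\Delta+\rho)/8\le\rho/4$. So (9) persists, even when $\rho$ is halved. Including the offsets, the error during epoch $j$ is at most $2^{1-j}$. Since epoch $j$ is over by time $T_j$, this proves (a).

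To prove (b), consider the time after the last mishap. Since $\sum_j\eta_j<\infty$, only $O(j^{3/4})$ of the first $j$ epochs are short, so an audit eventually occurs. It makes $z$ feasible and makes all copies agree. These two properties persist, with or without clipping. Hence all later iterates are feasible.

From then on, a long round satisfies (10) after its audit, and a short round increases $\Delta$ by at most $2Bh/L\le C\rho$. A reset gives $\Delta\le2$. After a sufficiently late reset we would have $\Delta\le3$ forever, and hence $|z_i|\le5$ and no further reset. So there are only finitely many resets.

Let $u_j$ be the value of $2^j\Delta(z)$ at the start of epoch $j$. For large $j$,

$$u_{j+1}\le(u_j+1)/4\ \text{ if }j\text{ is long},\qquad u_{j+1}\le2u_j+C\ \text{ if }j\text{ is short}.$$

Suppose that $u_j>1$ in every sufficiently late long epoch. Then $\max(u_j,1/2)$ is at least halved by each such epoch, and grows by a bounded factor in each short one. Short epochs have density zero, so this quantity tends to zero, which is impossible. Thus some late long epoch starts with $\Delta\le\rho$. By Lemma 5, (9) holds at the start of the next epoch, and the argument for (a) applies from there. □

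### 4.3 A Matching Lower Bound

We now show that (8) is necessary up to the constant. The starting point is an elementary bound on the atoms of a sum.

**Lemma 8.** Let $Z_1,\dots,Z_n$ be independent real random variables, and let $\kappa_i=\max_zP(Z_i=z)$. Then

$$P\Big(\sum_iZ_i\ne0\Big)\ge\frac16\Big(1-\prod_i\kappa_i\Big).$$

*Proof.* Adding an independent variable cannot increase the mass of the largest atom. This settles the case where some $\kappa_i\le3/4$.

Otherwise, let $s=\sum_i(1-\kappa_i)\ge1-\prod_i\kappa_i$. Choose $I$ so that $s_I=\sum_{i\in I}(1-\kappa_i)$ lies between $\min(s,1/4)$ and $1/2$. The partial sum over $I$ equals the sum of the modes with probability at least $1/2$, so that value is a largest atom. The partial sum misses this value whenever exactly one term misses its mode. That event has probability at least

$$s_I(1-s_I)\ge\tfrac34\min(s,\tfrac14)\ge\tfrac3{16}\Big(1-\prod_i\kappa_i\Big).\qquad\square$$

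For the rest of this subsection, both noises are Gaussian and $\sigma=\min(\sigma_m,\sigma_c)$. At each time, the gradient of agent $l$ is observed by $l$ and by its $d_l$ neighbors. The covariance of the noise in these observations has quadratic form

$$\sigma_m^2\Big(u_0+\sum_{i\in N_l}u_i\Big)^2+\sigma_c^2\sum_{i\in N_l}u_i^2\ \ge\ \frac{\sigma^2}{4d_l}u_0^2+\frac{\sigma^2}2\sum_{i\in N_l}u_i^2 .$$

The inequality follows from $u_0^2\le2(u_0+\sum u_i)^2+2d_l\sum u_i^2$.

We may therefore realize the noise as a *common* Gaussian part plus an independent *private* part. The private part has independent entries, with variance $\sigma^2/(4d_l)$ in agent $l$'s own observation and $\sigma^2/2$ in each neighbor's. Let $\Xi$ consist of the seed and all the common parts.

**Lemma 9.** Fix an instance and a value of $\Xi$. Let $\beta$ be the conditional probability that some iterate is infeasible. Then there is a deterministic path $X=(X(k))_{k\ge0}$ with $P(x\ne X\mid\Xi)\le7\beta$.

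*Proof.* All probabilities are conditional on $\Xi$. Given a path $X$, an agent's *frozen* observations are those it would receive if all allocations followed $X$. They depend only on its own private noise.

Set $X(0)=0$ and $G_k=\{x(t)=X(t)\text{ for all }t\le k\}$. By induction on time, $G_k$ occurs exactly when each agent's rule, applied to its frozen observations, reproduces its coordinate of $X$ up to time $k$. So $G_k$ is a product event, and given $G_k$ the variables $x_i(k+1)$ are independent.

Let $X_i(k+1)$ be a largest atom of the conditional law of $x_i(k+1)$. Choose it arbitrarily if there is no atom or if $P(G_k)=0$. Lemma 8 gives

$$P(G_k\setminus G_{k+1})\le6P\big(G_k\cap\{\mathbf 1'x(k+1)\ne0\}\big).$$

Let $\tau\le\infty$ be the first time at which $X$ is infeasible. For $k<\tau$, the event on the right implies that the first violation occurs at time $k+1$. These events are disjoint, so $\sum_{k<\tau}P(G_k\setminus G_{k+1})\le6\beta$. If $\tau$ is finite, the remaining event $G_\tau$ has probability at most $\beta$. □

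**Theorem 10.** Let both noises be Gaussian, let $\delta\le1/112$, and let $1\le T_4\le\dots\le T_J$. Suppose that, on every instance (3), an algorithm is feasible at all times with probability at least $1-\delta$ and satisfies

$$P\big(|x_i(T_j)-x_i^*|\le2^{-j}\big)\ge\tfrac12\qquad\text{for all }i\text{ and }4\le j\le J.$$

Then

$$\Phi\sum_{j=4}^J\frac{2^j}{\sqrt{T_j}}\le3584\sqrt{1+A}\;\frac\mu\sigma\,\delta. \tag{11}$$

*Proof.* Draw $\theta$ uniformly from $[-1,1]^n$, independently of $\Xi$. For each value of $\Xi$, let $U=\{\theta:\beta(\theta,\Xi)\le1/28\}$. For $\theta\in U$, Lemma 9 gives a unique path $X^\theta$ that has conditional probability at least $3/4$. The conditional probability that $\theta\notin U$ or $x\ne X^\theta$ is always at most $28\beta$. Hence

$$P(\theta\notin U\text{ or }x\ne X^\theta)\le28\delta\le\tfrac14. \tag{12}$$

*Step 1: different paths are separated.* Put $s_j=\sigma/(4\mu\sqrt{T_j})$ for $j\le J$, and $s_{J+1}=0$. Suppose that $\theta,\tilde\theta\in U$ and that their paths first differ at a time $t\le T_j$, in coordinate $i$.

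Applied to its frozen observations before time $t$, agent $i$'s rule returns $X_i^\theta(t)$ with probability at least $3/4$ under $\theta$. Under $\tilde\theta$ it returns a different value with probability at least $3/4$. The two observation laws are therefore at total variation distance at least $1/2$.

The paths agree before time $t$, so the Kullback–Leibler divergence between these Gaussian laws is at most $2t\mu^2\|\theta-\tilde\theta\|_G^2/\sigma^2$. Pinsker's inequality yields

$$\|\theta-\tilde\theta\|_G\ge2s_j. \tag{13}$$

*Step 2: there are many paths.* Fix $i$, and consider the segment through $\theta$ that crosses the cube in direction $i$. Let $M_{ij}$ be the number of values taken by $X_i^{\cdot}(T_j)$ at the points of $U$ on this segment. It is finite by (13).

By (12) and the accuracy hypothesis, with probability at least $1/4$ we have $\theta\in U$ and $|X_i^\theta(T_j)-x_i^*|\le2^{-j}$. Along the segment, $x_i^*$ has slope at least $1/2$. A single value is thus accurate on at most a fraction $2^{1-j}$ of the segment. It follows that $\mathbb EM_{ij}\ge2^j/8$. Since $j\ge4$,

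$$\mathbb E(M_{ij}-1)\ge2^j/16. \tag{14}$$

*Step 3: summing over scales and directions.* Let $D(\theta)$ be the $\|\cdot\|_G$-distance from $\theta$ to $U$, with $D=0$ if $U$ is empty. Group the points of $U$ by the value of $X_i^{\cdot}(T_j)$. By (13), the open $s_j$-neighborhoods of the groups are disjoint. So $D$ reaches $s_j$ on any segment that joins two groups.

On our segment, $D$ therefore takes each value in $(0,s_j)$ at least $2(M_{ij}-1)$ times. The total variation of a continuous function is the integral, over levels, of the number of times each level is taken. The segment has length 2, so (14) and summation by parts give

$$\mathbb E|\partial_iD|\ge\sum_j(s_j-s_{j+1})\,\mathbb E(M_{ij}-1)\ge\frac1{32}\sum_j2^js_j. \tag{15}$$

On the other hand, $D$ is 1-Lipschitz for $\|\cdot\|_G$, and hence differentiable almost everywhere. Differentiating in the direction $(w_i\operatorname{sign}\partial_iD)_i$ gives $\sum_iw_i|\partial_iD|\le\|w\|_G$. The gradient vanishes almost everywhere on $U$, where $D$ is minimal. By Lemma 3 and (12),

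$$\sum_iw_i\,\mathbb E|\partial_iD|\le28\delta\sqrt{1+A}.$$

Combining this with (15) and $\sum_iw_i=\Phi$ proves (11). □

Let $T^*(\varepsilon,\delta)$ be the least $T$ for which some algorithm has the following property. On every instance satisfying Assumption 2, with probability at least $1-\delta$, it is feasible at all times and $|x(T)-x^*|_\infty\le\varepsilon$.

**Corollary 11.** If both noises are Gaussian, $0<\varepsilon\le1/16$ and $0<\delta\le1/112$, then

$$c\,\frac{\Phi^2}{\delta^2\varepsilon^2}\le T^*(\varepsilon,\delta)\le C\,\frac{\Phi^2}{\delta^2\varepsilon^2}.$$

*Proof.* For the lower bound, apply Theorem 10 with all deadlines equal and with the largest $J$ such that $2^{-J}\ge\varepsilon$. For the upper bound, take the least $J$ with $2^{-J}\le\varepsilon$, and apply Theorem 7 with $T_j=16^{\max(j-J,0)}T$. □

### 4.4 The Attainable Rates

Lemma 9 uses exact feasibility, and one might hope that small violations remove the obstruction. We show that they do not, as long as they are square summable. Only the communication noise needs to be Gaussian for this result.

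For a scalar sequence $u$, write $\|u\|_{[k]}^2=\sum_{t\le k}u(t)^2$ and $\|u\|^2=\sum_tu(t)^2$. Consider a system

$$y_{li}(k)=\mu x_l(k)+b_l(k)+v_{li}(k). \tag{16}$$

Here $b$ is deterministic, the communication noise is Gaussian, and $x_i(k)$ is a fixed function of the signals that agent $i$ receives before time $k$. Let $P$ be the law of the signals.

For a deterministic path $X$, let $P^X$ be the law of the signals when $X_l(k)$ replaces $x_l(k)$ in (16). Under $P^X$, we still compute $x$ from the signals by the same rules. The agents are then independent.

**Lemma 12.** Let $\alpha=\min(1,\sigma_c/\mu)/(100n)$. There is $\nu\in(0,\alpha^2]$, depending only on $\alpha$ and $n$, with the following property. If $P(\|\mathbf 1'x\|^2\le\nu)\ge1-\nu$, then there is a deterministic path $X$ such that the event

$$\{\|x_i-X_i\|\le\alpha\text{ for all }i\}$$

has probability at least $7/8$ under $P^X$ and at least $1/2$ under $P$.

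*Proof.* Let $\tau_i$ be the first $k$ with $\|x_i-X_i\|_{[k]}>\alpha$, and let $\tau=\min_i\tau_i$. Define $X_i(k)$ recursively as a median of $x_i(k)$ under $P^X$ given $\tau_i\ge k$, or as zero if this event is null. This definition involves $X$ only at earlier times.

Under $P^X$, the event $\{\tau\ge k\}$ is a product event. Given this event, the $x_i(k)$ are independent with medians $X_i(k)$.

Let $\psi(z)=\min(z^2,1)$. For independent $Z_i$ with medians $\bar Z_i$ and independent copies $\tilde Z_i$,

$$\mathbb E\psi(Z_i-\bar Z_i)\le2\,\mathbb E\psi(Z_i-\tilde Z_i)\le8\,\mathbb E\psi\Big(\sum_lZ_l\Big).$$

The first inequality is weak symmetrization. The second holds because $Z_i-\tilde Z_i$ is the difference of two variables that are each distributed as the sum.

Fix $T$ and put $Y=\sum_{k\le\tau\wedge T}\psi(\mathbf 1'x(k))$. Apply the last display given $\tau\ge k$, multiply by $P^X(\tau\ge k)$, and sum over $i$ and $k\le T$. This gives

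$$\alpha^2P^X(\tau\le T)\le8n\,\mathbb E^XY. \tag{17}$$

Next consider the $\sigma$-algebra generated by the signals sent before the stopping time $\tau\wedge T$. It determines $Y$ and the event $\{\tau\le T\}$. On this $\sigma$-algebra, $P$ and $P^X$ differ by a predictable shift of the Gaussian noise. Measured in standard deviations, the shift has total squared size at most $(n\mu\alpha/\sigma_c)^2\le\log2$. Both likelihood ratios therefore have second moment at most 2. For each event $G$ in this $\sigma$-algebra, the Cauchy–Schwarz inequality gives

$$P^X(G)^2\le2P(G),\qquad P(G)^2\le2P^X(G). \tag{18}$$

In particular, $P^X(Y>\nu)\le\sqrt{2\nu}$.

Suppose that there is a first $T$ with $P^X(\tau\le T)>1/8$. Then $P^X(\tau\ge T)\ge7/8$, so some outcome has $\tau\ge T$ and $Y\le\nu$. This outcome shows that

$$\|\mathbf 1'X\|_{[T-1]}\le\sqrt\nu+n\alpha\le2n\alpha .$$

Consequently, every outcome has $Y\le(3n\alpha)^2+1\le2$. Now (17) gives $\alpha^2/8\le8n(\nu+2\sqrt{2\nu})$, which is false for small $\nu$. Hence $P^X(\tau<\infty)\le1/8$, and (18) gives $P(\tau<\infty)\le1/2$. □

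We can now prove the main theorem.

**Theorem 13.** Let Assumption 1 hold, and let $\varepsilon(k)>0$ be nonincreasing with limit zero.

(a) Suppose that (1) holds. For every $\delta\in(0,1)$ there is an algorithm with the following properties on every instance satisfying Assumption 2. All iterates are feasible with probability at least $1-\delta$. Almost surely, $\mathbf 1'x(k)=0$ and $|x(k)-x^*|_\infty\le2\varepsilon(k)$ for all large $k$.

(b) Suppose that (1) fails and that the communication noise is Gaussian. The computation noise may be zero. For every algorithm and almost every $\vartheta\in[-1,1]$, the instance (3) with $\theta=(\vartheta,0,\dots,0)$ satisfies

$$P\Big(\sum_k(\mathbf 1'x(k))^2<\infty\ \text{ and }\ |x(k)-x^*|=O(\varepsilon(k))\Big)=0. \tag{19}$$

*Proof.* For (a), let $t_j$ be the first $k\ge1$ with $\varepsilon(k)\le2^{-j}$. Then

$$\sum_j\frac{2^j}{\sqrt{t_j}}\le\frac12\sum_kk^{-3/2}\sum_{j:\,t_j\le k}2^j\le\sum_k\frac1{k^{3/2}\varepsilon(k)}<\infty .$$

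By dominated convergence, the deadlines $T_j=\max(t_j,T)$ satisfy (8) for large $T$. For large $j$ and $T_j\le k<T_{j+1}$, we have $2^{-j}<2\varepsilon(k)$. Theorem 7 now gives (a).

For (b), suppose that (19) fails on a set of $\vartheta$ of positive measure. We derive (1).

*Step 1: restarting.* Take $\alpha$ and $\nu$ from Lemma 12, and define

$$E_K=\Big\{\sum_{k\ge K}(\mathbf 1'x(k))^2\le\nu\ \text{ and }\ |x_1(k)-x_1^*|\le K\varepsilon(k)\text{ for all }k\ge K\Big\}.$$

These events increase with $K$, and their union contains the event in (19). Let $\mathcal H_K$ consist of the seed, the entire computation noise sequence, and all signals $y_{li}(t)$ with $t<K$.

By Lévy's zero–one law, $P_\vartheta(E_K\mid\mathcal H_K)\to1$ almost surely on $\bigcup_KE_K$. So for some $K$, and for a set of $\vartheta$ of positive measure, this conditional probability exceeds $1-\nu$ with positive probability.

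Given the seed and the computation noise, the signals have a positive density. The laws of $\mathcal H_K$ for different $\vartheta$ are therefore equivalent. By Fubini's theorem, we can fix one value of $\mathcal H_K$ and a compact set $U\subset[-1,1]$ of positive measure such that $P_\vartheta(E_K\mid\mathcal H_K)>1-\nu$ for all $\vartheta\in U$.

With this value fixed, restart the clock at time $K$. The system has the form (16). Only $b_1$ and the rule of agent 1 depend on $\vartheta$. For each $\vartheta\in U$, Lemma 12 gives a path $X^\vartheta$, and the event in that lemma intersects $E_K$. Let $\bar X_k^\vartheta$ be the average of $X_1^\vartheta(t)$ over $k\le t<2k$. Any outcome in the intersection shows that

$$\|\mathbf 1'X^\vartheta\|\le2n\alpha,\qquad\Big|\bar X_k^\vartheta-\Big(1-\frac1n\Big)\vartheta\Big|\le K\varepsilon(k)+\frac\alpha{\sqrt k}. \tag{20}$$

*Step 2: nearby instances have nearby paths.* Let $\ell_k=\sigma_c/(2\mu\sqrt k)$. Take $\vartheta,\tilde\vartheta\in U$ with $|\vartheta-\tilde\vartheta|\le\ell_k$, and call their paths $X$ and $\tilde X$. We claim that, for $t<2k$,

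$$\|X_i-\tilde X_i\|_{[t]}\le2\alpha\quad(i\ne1),\qquad\|X_1-\tilde X_1\|_{[t]}\le6n\alpha. \tag{21}$$

The claim is vacuous for $t=-1$. Assume it for $t-1$, and fix $i\ne1$. Under $P_\vartheta^X$ and $P_{\tilde\vartheta}^{\tilde X}$, the signals of agent $i$ before time $t$ are Gaussian with covariance $\sigma_c^2I$. Their means differ in norm by at most $\mu(8n\alpha+\sqrt{2k}\,\ell_k)\le\sigma_c$. By Pinsker's inequality, the two laws are within total variation distance $1/2$.

Agent $i$ uses the same rule in both systems. Under the first law, the events $\|x_i-X_i\|_{[t]}\le\alpha$ and $\|x_i-\tilde X_i\|_{[t]}\le\alpha$ thus have probabilities at least $7/8$ and $3/8$. They intersect, which proves the first bound in (21). The second bound follows from the first and from (20).

In particular,

$$|\bar X_k^\vartheta-\bar X_k^{\tilde\vartheta}|\le6n\alpha/\sqrt k\le\ell_k/8. \tag{22}$$

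*Step 3: counting gaps.* A gap is a bounded component of $\mathbb R\setminus U$. Let $g_k$ be the number of gaps longer than $\ell_k$. These gaps split $U$ into $g_k+1$ pieces.

Take two points at distance $s$ in one piece. Move from the smaller toward the larger, always jumping as far as possible within $U$ by at most $\ell_k$. Any two consecutive jumps cover more than $\ell_k$, so at most $2s/\ell_k+1$ jumps are needed. By (20) and (22),

$$\frac s2\le\frac s4+\frac{\ell_k}8+2K\varepsilon(k)+\frac{2\alpha}{\sqrt k}.$$

Each piece therefore has diameter at most $C'(\varepsilon(k)+k^{-1/2})$, with $C'$ independent of $k$. Writing $|U|$ for the measure of $U$, we obtain

$$g_k+1\ge\frac{|U|}{C'(\varepsilon(k)+k^{-1/2})}.$$

The gaps have total length at most 2, so $\sum_k(\ell_k-\ell_{k+1})g_k\le2$. Since $\ell_k-\ell_{k+1}$ is of order $k^{-3/2}$,

$$\sum_k\frac1{k^{3/2}(\varepsilon(k)+k^{-1/2})}<\infty. \tag{23}$$

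By monotonicity, the terms from $k$ to $2k$ add up to at least $2^{-3/2}/(\sqrt k\,\varepsilon(k)+1)$. Hence $\sqrt k\,\varepsilon(k)\to\infty$, and (23) implies (1). This contradiction proves (b). □

## 5. EXAMPLES AND DISCUSSION

### 5.1 Rates and Networks

By Theorem 13, the rate $(\log k)(\log\log k)^{1+a}/\sqrt k$ is attainable for every $a>0$, on every connected graph. Under Gaussian link noise it is not attainable with $a=0$. In particular, an algorithm whose error is $O((\log k)/\sqrt k)$ on all instances cannot keep its violations of order $k^{-1/2-a}$ for any $a>0$.

Corollary 11 gives the following orders for the optimal time.

| Network | Cliques | Bound on $A$ | Order of $T^*(\varepsilon,\delta)$ |
|---|---|---|---|
| Degrees at most a fixed $d$ | singletons | $d+1$ | $n^2/(\delta\varepsilon)^2$ |
| Unit-disk graph in the plane, degrees of order $d$ | squares of side $1/\sqrt2$ | $25$ | $n^2/(d\,\delta^2\varepsilon^2)$ |
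| Complete graph | one clique | $1$ | $n/(\delta\varepsilon)^2$ |

The spectral gap, which governs noiseless gradient exchange, does not appear. A ring and a bounded-degree expander need the same time up to constants, because agreeing on the rounded gradients takes at least as long as circulating them.

### 5.2 Discussion and Future Work

The lower bounds concern the signals (2). They do not apply to agents that can transmit separately coded messages. The algorithm uses more than the iteration of Cheng and Langbort does: it needs strong convexity, known bounds, knowledge of the graph and a shared seed. Its constants are not optimized, and we have not counted local computation.

Theorem 13 holds for every connected undirected graph, but the two sides of Corollary 11 can be far apart when $A$ is large, as it is for a star. We leave open the right network parameter in that case. We also leave open whether the factor $\Phi$ in Theorem 10 persists when there is no computation noise.

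## 6. CONCLUSION

For smooth, strongly convex costs and a shared seed, noisy gradients at the current allocations are enough to reach the exact optimum almost surely, with every iterate feasible with probability as close to one as desired. Under Gaussian link noise, the series (1) decides exactly which rates are possible, and allowing square-summable violations does not change the answer. When both noises are Gaussian, the optimal time to a given accuracy is of order $\Phi^2/(\delta\varepsilon)^2$ on bounded-degree, unit-disk and complete networks.

## REFERENCES

Cheng, A.Z.W. and Langbort, C. (2011). A feasible algorithm for distributed resource allocation with noisy communication and computation. In *Proc. 18th IFAC World Congress*, 8939–8944.

Doostmohammadian, M. and Pequito, S. (2026). Low-bit distributed constrained optimization with application to optimal scheduling and allocation. arXiv:2610.24431.

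Gilbert, E.N. (1952). A comparison of signalling alphabets. *Bell System Technical Journal*, 31(3), 504–522.

Grover, P. and Sahai, A. (2010). Implicit and explicit communication in decentralized control. arXiv:1010.4854.

Ho, Y.C., Servi, L., and Suri, R. (1980). A class of center-free resource allocation algorithms. *Large Scale Systems*, 1, 51–62.

Hopkins, M., Impagliazzo, R., Kane, D., Liu, S., and Ye, C. (2024). Replicability in high dimensional statistics. In *Proc. 65th IEEE Symposium on Foundations of Computer Science*.

Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in learning. In *Proc. 54th ACM Symposium on Theory of Computing*.

Kindler, G., O'Donnell, R., Rao, A., and Wigderson, A. (2008). Spherical cubes and rounding in high dimensions. In *Proc. 49th IEEE Symposium on Foundations of Computer Science*, 189–198.

Witsenhausen, H.S. (1968). A counterexample in stochastic optimum control. *SIAM Journal on Control*, 6(1), 131–147.

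Wu, W., Zhu, S., Chen, C., and Guan, X. (2025). Distributed constraint-coupled resource allocation: Anytime feasibility and violation robustness. arXiv:2508.02164.

Xiao, L. and Boyd, S. (2006). Optimal scaling of a gradient method for distributed resource allocation. *Journal of Optimization Theory and Applications*, 129(3), 469–488.

Yi, P., Lei, J., and Hong, Y. (2018). Distributed resource allocation over random networks based on stochastic approximation. *Systems & Control Letters*, 114, 44–51.
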